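# Projection-Free Optimization with Stochastic Gradients in Any Geometry: From $T^{2/3}$ to the Optimal $T^{4/7}$ Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe methods need neither projections nor a norm. Their guarantees can be stated through two affine-invariant quantities: the curvature of the objective and the width of the gradient noise over the constraint set. When each sample yields a gradient at one point only, the best such guarantee has been error $O(T^{-1/3})$, or stochastic regret $O(T^{2/3})$. For linear objectives the error is $O(T^{-1/2})$. We show that the optimal rate lies strictly between the two. Let the noise have an arbitrary unknown law that is constant, or Lipschitz, in the query point. We propose Resampled Frank-Wolfe, a parameter-free algorithm with error $O(T^{-3/7})$ and stochastic regret $O(T^{4/7})$ for convex minimization. It gives the same bounds, at ratio $1-1/e$, for monotone continuous DR-submodular maximization. We then prove that these dimension-free bounds are optimal up to a factor $(\log T)^{2/7}$, even for bounded i.i.d. noise. The convex lower bound holds for all randomized linear-oracle algorithms, with any finite number of linear optimizations. The submodular lower bound holds for all algorithms whose directions are linear combinations of stochastic gradients.

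## 1. Introduction

Many large learning problems must be solved from a stream of noisy gradients, over a set on which projection is expensive and linear optimization is cheap. Frank-Wolfe methods are designed for this situation. They also never measure a distance. The user does not have to find a norm that suits the constraint set, the objective and the noise at once, and no such norm needs to exist.

Noise makes this freedom costly. To reach error $\epsilon$, the standard approach takes $1/\epsilon$ steps and estimates the gradient to accuracy $\epsilon$ at each one, which uses $\epsilon^{-3}$ samples. One-Shot Frank-Wolfe (Chen et al., 2018) spreads this work over the rounds by averaging, and obtains stochastic regret $O(T^{2/3})$ for convex objectives. Later methods need only $\epsilon^{-2}$ samples, but they ask for more. Some evaluate one random function at two points, which is impossible when a gradient is a measurement that cannot be replayed. Others use a given Euclidean structure, whose constants can exceed the affine-invariant ones by a power of the dimension.

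The same $\epsilon^{-3}$ cost appears in the maximization of continuous DR-submodular functions, where Frank-Wolfe steps yield the ratio $1-1/e$ (Mokhtari et al., 2018). In both settings, we ask how many stochastic gradients a projection-free method needs when it has neither kind of help.

**Our contributions.** We answer this question for noise whose law is unknown and is constant, or Lipschitz, in the query point. The answer is $\tilde\Theta(\epsilon^{-7/3})$.

- **Resampled Frank-Wolfe** has stochastic regret $O(T^{4/7})$ for convex objectives, and $(1-1/e)$-regret $O(T^{4/7})$ for monotone DR-submodular objectives. It uses one stochastic gradient per round and $O(T^{3/7})$ linear optimizations in total. It needs no problem constants, and it assumes nothing about the shape of the noise.
- **A matching lower bound** of $\Omega(T^{4/7}/(\log T)^{2/7})$ holds in the convex case for every randomized linear-oracle algorithm. Smooth convex optimization through a linear oracle therefore needs polynomially more samples than linear optimization over the same set with the same i.i.d. noise.
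- **The same lower bound** holds for the $(1-1/e)$-regret of every method that optimizes linear combinations of its stochastic gradients. This covers all rules for batching, momentum and step size.

## 2. Related Work

Jaggi (2013) gave an affine-invariant analysis of the Frank-Wolfe algorithm, and Braun et al. (2022) survey the area. The rate $T^{-1/3}$ was obtained with growing batches by Hazan & Luo (2016), and with gradient averaging by Mokhtari et al. (2018) and Chen et al. (2018). It persists in recent analyses of momentum methods (Kovalev, 2025; Chayti & Fakhouri, 2026). This family contains Lion and Muon with weight decay (Sfyraki & Wang, 2026).

The rate $T^{-1/2}$ is known when gradient differences can be estimated with small variance, through common samples or Hessian estimates (Yurtsever et al., 2019; Hassani et al., 2019; Zhang et al., 2020; Xie et al., 2020). In terms of Euclidean constants, it is attained by conditional gradient sliding for convex objectives (Lan & Zhou, 2016), and with projections for submodular ones (Zhang et al., 2022). We know of no earlier dimension-free bound better than $T^{-1/3}$ under the assumptions of Section 3.

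Pedramfar et al. (2023) found an error in the submodular analysis of One-Shot Frank-Wolfe. We do not use that analysis. For adversarial losses, dimension-free $\Omega(T^{3/4})$ lower bounds with one linear optimization per round were proved by Sinha (2026), Aggarwal (2026) and Weibel et al. (2026). Those bounds come from a shortage of linear optimizations, whereas ours comes from a shortage of samples.

Our upper bound uses the be-the-leader argument of Kalai & Vempala (2005), in the smoothed form of Abernethy et al. (2014). It also uses the passage from regret to Frank-Wolfe convergence (Abernethy & Wang, 2017; Cutkosky, 2019). Perturbations drawn from a known law appear in Rakhlin et al. (2012), and Voitovych et al. (2026) treat an unknown law in smoothed online learning. Our new step is to obtain the perturbation by measuring recent gradients again.

Our lower bound is stated in the oracle model of Lan (2013). It borrows the smoothed chain of Guzmán & Nemirovski (2015), the use of exponentially many candidates to overfit a sample (Feldman, 2016), and random rotations (see Arjevani et al., 2023). Its new ingredient is a covering objective that blocks progress whenever samples are reused.

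## 3. Preliminaries

We minimize a convex function $f$, or maximize a monotone DR-submodular function $f$, over $\mathcal K\subset\mathbb R^n$. In the second case, $f$ is nonnegative on a box $\prod_i[0,b_i]\supseteq\mathcal K$, and $\nabla f(x)\ge\nabla f(y)\ge0$ whenever $x\le y$. Such a function is concave along nonnegative directions. We write $x^*$ for an optimum.

Gradients are queried in a set $\mathcal X$. We take $\mathcal X=\mathcal K$ in the convex case and $\mathcal X=\operatorname{conv}(\mathcal K\cup\{0\})$ in the submodular case.

In the stochastic online setting, $f$ is the expected function. In round $t$ the player chooses $y_t\in\mathcal K$ and then makes one gradient call. The stochastic regret and the $(1-1/e)$-regret are
$$\sum_{t=1}^T\big(f(y_t)-f(x^*)\big)\qquad\text{and}\qquad\sum_{t=1}^T\big((1-1/e)f(x^*)-f(y_t)\big).$$

A gradient call at $x$ returns $\nabla f(x)+\xi$. Given the past, $\xi$ has an unknown mean-zero law $\mu_x$. For a list $X=(x_1,\dots,x_k)$ of points of $\mathcal X$, let $\xi_X$ be the sum of independent draws from $\mu_{x_1},\dots,\mu_{x_k}$. We measure noise in the seminorm
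$$\|g\|_{\mathcal K}=\max_{x,y\in\mathcal K}\langle g,x-y\rangle .$$

**Assumption 1.** $\mathcal K$ is convex and compact, and is accessed through an exact linear optimization oracle.

**Assumption 2 (curvature).** If $x,y\in\mathcal X$ and $y-x\in\gamma(\mathcal X-\mathcal X)$, then
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le C\gamma^2/2 .$$

**Assumption 3 (noise width).** Every list $X$ of length $k$ satisfies $\mathbb E\|\xi_X\|_{\mathcal K}\le W\sqrt k$.

**Assumption 4 (noise drift).** Let $X,Y$ be lists of length $k$ with $x_i-y_i\in\gamma(\mathcal X-\mathcal X)$ for all $i$. Then $\xi_X$ and $\xi_Y$ can be coupled so that $\mathbb E\|\xi_X-\xi_Y\|_{\mathcal K}\le\Lambda\gamma\sqrt k$.

We remark that the assumptions of Chen et al. (2018) imply Assumptions 2 and 3. If $\mathcal X$ has Euclidean diameter $D$, $f$ is $L$-smooth and the variance is at most $\sigma^2$, then $C\le LD^2$ and $W\le\sigma D$. These estimates can be very loose. On a subset of the simplex, with noise in $[-1,1]^n$, we have $W=O(\sqrt{\log n})$, while $\sigma D$ can be of order $\sqrt n$.

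Assumption 4 is additional. It holds with $\Lambda=0$ for any i.i.d. noise. It holds with $\Lambda\le\bar LD^2$ if $x\mapsto\mu_x$ is $\bar L$-Lipschitz in the 2-Wasserstein distance, which follows from mean-square smoothness. The coupling appears only in the analysis, and the algorithm never evaluates a sample twice.

Two classes of algorithms appear in the lower bounds.

- A **linear-oracle algorithm** may use randomness and unlimited computation, and may send any vectors to the linear oracle. It specifies each point that it queries, plays or outputs as a convex combination of its initial point and earlier oracle answers. The initial point is $0$ in the submodular case.
- A **span algorithm** is a linear-oracle algorithm that sends only linear combinations of the stochastic gradients it has received. The coefficients may be adaptive and of either sign.

The first class includes sliding and perturbed-leader methods. The second includes One-Shot Frank-Wolfe and the algorithms below.

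## 4. Main Results

We first give the algorithm and then show that its rate cannot be improved.

### 4.1 Stochastic Online Setting

Algorithm 1 optimizes an estimate of the sum of all past gradients. Its design rests on a difference between two kinds of error.

An error that is drawn afresh at each step, always from the same law, acts as a fixed regularizer. Its size is paid once for the whole run. An error that is stored behaves differently, because later iterates adapt to it, and each stored error must be paid separately.

The algorithm therefore stores gradients rarely and accurately, once per block of $B$ steps. At each step it measures all gradients of the current block again, and it discards these measurements after one use. The slots of the block that lie in the future are filled with the current point. This keeps the number of fresh samples constant, and hence their noise law nearly constant.

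We write $\tilde\nabla^{[m]}f(x)$ for the mean of $m$ new gradient calls at $x$.

> **Algorithm 1: Resampled Frank-Wolfe**
>
> **Input:** number of blocks $R$, block length $B$, batch sizes $m_1,m_2$, initial point $x_1$
>
> 1. Set $N=RB$, $N_0=N/(e-1)$, $\eta_t=1/(t+N_0)$, and $s\gets0$.
> 2. For each block $I=\{rB+1,\dots,rB+B\}$, where $r=0,\dots,R-1$:
>    1. For each $t\in I$ in order:
>       - $d_t\gets s+\sum_{i\in I}\tilde\nabla^{[m_1]}f(x_{\min\{i,t\}})$
>       - $v_t\gets$ an optimizer of $\langle d_t,v\rangle$ over $v\in\mathcal K$
>       - $x_{t+1}\gets update(x_t,v_t,\eta_t)$
>    2. $s\gets s+\sum_{i\in I}\tilde\nabla^{[m_2]}f(x_i)$
>
> **Output:** $\hat x$

For convex problems, the oracle minimizes, $x_1\in\mathcal K$ is arbitrary, and
$$x_{t+1}=(1-\eta_t)x_t+\eta_tv_t,\qquad\hat x=x_{N+1}.$$
For submodular problems, the oracle maximizes, $x_1=0$, and
$$x_{t+1}=x_t+\eta_tv_t,\qquad\hat x=x_{N+1}\Big/\sum_{t\le N}\eta_t .$$
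The step sizes satisfy
$$\sum_{t\le N}\eta_t\le\ln\frac{N+N_0}{N_0}=1,\tag{1}$$
so in both cases $x_t\in\mathcal X$ and $\hat x\in\mathcal K$.

For error of order $1/N$, the fresh measurements will cost $NB^2$ samples and the stored ones $N^3/B$. These balance at $B=N^{2/3}$.

> **Algorithm 2: Online Resampled Frank-Wolfe**
>
> For $k=0,1,2,\dots$, run Algorithm 1 with $R=\lceil2^{k/7}\rceil$, $B=m_1=R^2$ and $m_2=R^4$, making one gradient call per round.
>
> - *Convex case:* start each run from the previous output, and in each round play the point being queried.
> - *Submodular case:* start each run from $0$ and play the previous output. During the first run, play any feasible point.

**Theorem 1** (Proof in Appendices B and C). *Suppose Assumptions 1–4 hold, and let $\Gamma=C/2+2W+2\Lambda$. With $B=m_1=R^2$ and $m_2=R^4$, Algorithm 1 makes $2R^7$ gradient calls and $R^3$ linear optimizations. For convex $f$,*
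$$\mathbb Ef(\hat x)-f(x^*)\le\frac{f(x_1)-f(x^*)}{e}+\frac{\Gamma}{R^3}.$$
*For monotone DR-submodular $f$,*
$$\mathbb Ef(\hat x)\ge(1-1/e)f(x^*)-\frac{\Gamma}{R^3}.$$
*In $T$ rounds, Algorithm 2 makes $O(T^{3/7})$ linear optimizations. Its expected stochastic regret, respectively $(1-1/e)$-regret, is*
$$O\big(M+\Gamma\,T^{4/7}\big),$$
*where $M=f(x_1)-f(x^*)$ in the convex case and $M=f(x^*)$ in the submodular case. The hidden constants are universal.*

A uniformly random play therefore has expected error $O(M/T+\Gamma T^{-3/7})$. The remark in Appendix A shows that Hölder continuity of the noise law, with any positive exponent, already suffices to beat $T^{-1/3}$.

### 4.2 Lower Bounds

**Theorem 2** (Proof in Appendices E and F). *There is a universal $c>0$ such that the following holds for all large $T$, with*
$$\epsilon_T=c\,T^{-3/7}(\log T)^{-2/7}.$$
*All instances below have $C,W,M\le1$ and bounded i.i.d. noise, so $\Lambda=0$.*

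*(a) For every $Q$ there is a dimension $n$ with this property. For each linear-oracle algorithm that makes at most $T$ gradient calls and $Q$ linear optimizations, there is a convex instance in $\mathbb R^n$ on which, with probability at least $1/2$, every point $x$ it produces satisfies*
$$f(x)\ge f(x^*)+\epsilon_T .$$

*(b) There is a monotone DR-submodular instance with this property. For each span algorithm that makes at most $T$ gradient calls, with probability at least $1-1/T$, every point $x$ it produces satisfies*
$$f(x)\le(1-1/e)f(x^*)-\epsilon_T .$$

*In both cases the corresponding expected regret is $\Omega\big(T^{4/7}/(\log T)^{2/7}\big)$.*

The hard set has vertices arranged in $N$ levels, and the algorithm must climb to the top. The noise favors low levels, so a direction that climbs far must combine many recent samples. The noise also causes the returned vertex to record which samples were used.

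At a query point, the objective can "cover" the vertices in use in two ways. It can name a high level, which helps the algorithm. Or it can name a few samples that those vertices share, which does not. Whenever samples are reused, the second option is cheaper.

Both theorems concern bounds in terms of $C$, $W$ and $\Lambda$. The hard instances have dimension exponential in a power of $T$, and very large Euclidean constants, so they are consistent with Lan & Zhou (2016). We do not know whether part (b) extends to all linear-oracle algorithms. We make no claim about adversarial regret, and we report no experiments.

## A. Resampling Theorem

Both cases of Theorem 1 follow from one bound on the linear regret of the points $v_t$. Let $g_t=\nabla f(x_t)$ in the convex case and $g_t=-\nabla f(x_t)$ in the submodular case.

**Theorem 3.** *Under Assumptions 1, 3 and 4, Algorithm 1 satisfies, for every $\tau\le N$,*
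$$\mathbb E\sum_{t=1}^\tau\langle g_t,v_t-x^*\rangle\le(W+2\Lambda)\sqrt{B/m_1}+RW\sqrt{B/m_2}.$$
*For $B=m_1=R^2$ and $m_2=R^4$, the right side equals $2W+2\Lambda$.*

*Proof.* In the submodular case, negate all gradient answers, so that the oracle minimizes in both cases. Define
$$h(u)=\max_{v\in\mathcal K}\langle u,x^*-v\rangle .$$
This function is convex, nonnegative and 1-Lipschitz for $\|\cdot\|_{\mathcal K}$, and $h(0)=0$.

Let $t$ lie in block $I$. Let $u_t$ be the current value of $s$ plus $\sum_{i\in I,\,i<t}g_i$. Then
$$d_t=u_t+b_tg_t+\zeta_t,\qquad b_t=|\{i\in I:i\ge t\}|\ge1,$$
where $\zeta_t$ is the noise in the new calls. Let $X_t$ be the list that contains $m_1$ copies of $x_{\min\{i,t\}}$ for each $i\in I$. Let $\mathcal F_t$ be the history just before these calls. It determines $u_t$, $g_t$ and $X_t$, and given $\mathcal F_t$, the vector $\zeta_t$ has the law of $\xi_{X_t}/m_1$. Put
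$$\Phi_t(u)=\mathbb E[h(u+\zeta_t)\mid\mathcal F_t].$$

The function $\phi(b)=h(u_t+bg_t+\zeta_t)$ is convex. By the choice of $v_t$, it has the subgradient $\langle g_t,x^*-v_t\rangle$ at $b_t$. Since $b_t\ge1$, this subgradient is at least $\phi(1)-\phi(0)$. Hence
$$\mathbb E[\langle g_t,v_t-x^*\rangle\mid\mathcal F_t]\le\Phi_t(u_t)-\Phi_t(u_t+g_t).\tag{2}$$

Next, $u_{t+1}=u_t+g_t+e_t$. Here $e_t=0$ unless $t$ ends a block, and in that case $e_t$ is the noise added to $s$. By Assumption 3, each such term has $\mathbb E\|e_t\|_{\mathcal K}\le W\sqrt{B/m_2}$.

It remains to compare $\Phi_t$ with $\Phi_{t+1}$. We have $x_{t+1}-x_t\in\eta_t(\mathcal X-\mathcal X)$, and $\mathcal X-\mathcal X$ is convex and symmetric. So corresponding entries of $X_t$ and $X_{t+1}$ differ by an element of $\gamma_t(\mathcal X-\mathcal X)$, where
$$\gamma_t=\begin{cases}\sum_{i\in I}\eta_i&\text{if $t$ ends its block }I,\\ \eta_t&\text{otherwise.}\end{cases}$$
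By (1), $\sum_t\gamma_t\le2$. Assumption 4 gives, on every sample path,
$$\sup_u|\Phi_{t+1}(u)-\Phi_t(u)|\le\Lambda\gamma_t\sqrt{B/m_1}.$$
Therefore
$$\Phi_{t+1}(u_{t+1})-\Phi_t(u_t+g_t)\le\|e_t\|_{\mathcal K}+\Lambda\gamma_t\sqrt{B/m_1}.$$
Summing (2), and using $u_1=0$ and $\Phi_\tau\ge0$, we obtain
$$\mathbb E\sum_{t\le\tau}\langle g_t,v_t-x^*\rangle\le\Phi_1(0)+RW\sqrt{B/m_2}+2\Lambda\sqrt{B/m_1}.$$
Finally, $\Phi_1(0)\le W\sqrt{B/m_1}$ by Assumption 3. ∎

**Remark.** Suppose Assumption 4 holds with $\gamma^\nu$ in place of $\gamma$, where $0<\nu\le1$. By concavity, $\sum_t\gamma_t^\nu\le2N^{1-\nu}$, so Theorem 3 holds with $\Lambda N^{1-\nu}$ in place of $\Lambda$. Choose $B\asymp N^{2\nu/3}$, $m_1=\lceil BN^{2-2\nu}\rceil$ and $m_2=BR^2$. The bound is again at most $2W+2\Lambda$, and the number of samples is $NBm_1+Nm_2=O(N^{3-2\nu/3})$. Inequality (4) below then gives the rate $T^{-3/(9-2\nu)}$.

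## B. Proof of Theorem 1: Convex Case

Algorithm 1 makes $NBm_1+Nm_2=2R^7$ gradient calls and $N=R^3$ linear optimizations.

Let $\delta_t=f(x_t)-f(x^*)$. Convexity gives $\langle g_t,x^*-x_t\rangle\le-\delta_t$. Together with Assumption 2, this yields
$$\delta_{t+1}\le(1-\eta_t)\delta_t+\eta_t\langle g_t,v_t-x^*\rangle+C\eta_t^2/2 .\tag{3}$$
Multiplying by $t+N_0$ gives
$$(t+N_0)\delta_{t+1}\le(t-1+N_0)\delta_t+\langle g_t,v_t-x^*\rangle+C\eta_t/2 .$$
Summing, and using Theorem 3 and (1), we get
$$(t+N_0)\,\mathbb E\delta_{t+1}\le N_0\delta_1+\Gamma\qquad(t\le N).\tag{4}$$
Since $N+N_0=eN_0\ge N$, the case $t=N$ is the first claim. Inequality (4) also shows that every query point satisfies $\mathbb E\delta_t\le\delta_1+2\Gamma/N$.

Now consider Algorithm 2. Let $a_k$ be the expected gap at the start of run $k$. Then $a_0=M$ and $a_{k+1}\le a_k/e+\Gamma2^{-3k/7}$. Since $3/e+1\le3\cdot2^{-3/7}$, induction gives
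$$a_k\le Me^{-k}+3\Gamma2^{-3k/7}.$$
Run $k$ lasts between $2^{k+1}$ and $2^{k+8}$ rounds, so it begins by round $T$ only if $2^k\le T$. The expected regret is thus at most
$$\sum_{k:\,2^k\le T}2^{k+8}\big(Me^{-k}+5\Gamma2^{-3k/7}\big)=O(M+\Gamma T^{4/7}).$$
The number of linear optimizations is at most $\sum_{k:\,2^k\le T}\lceil2^{k/7}\rceil^3=O(T^{3/7})$. ∎

## C. Proof of Theorem 1: DR-Submodular Case

Let $\delta_t=f(x^*)-f(x_t)$. By monotonicity and concavity along nonnegative directions,
$$\delta_t\le f(x^*\vee x_t)-f(x_t)\le\langle\nabla f(x_t),(x^*-x_t)\vee0\rangle\le\langle\nabla f(x_t),x^*\rangle .$$
Assumption 2 gives $\delta_{t+1}\le\delta_t-\eta_t\langle\nabla f(x_t),v_t\rangle+C\eta_t^2/2$. These two inequalities imply (3) with $g_t=-\nabla f(x_t)$, and hence (4).

Since $f(0)\ge0$, we have $\delta_1\le f(x^*)$. Thus
$$\mathbb Ef(x_{N+1})\ge(1-1/e)f(x^*)-\Gamma/N .$$
By (1), $\hat x\ge x_{N+1}$, so the same bound holds for $\hat x$.

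In Algorithm 2, run $0$ lasts two rounds. Run $k\ge1$ lasts at most $2^{k+8}$ rounds, each with expected $(1-1/e)$-regret at most $\Gamma2^{-3(k-1)/7}$. Summing over $2^k\le T$ proves the claim. The oracle counts are those of Appendix B. ∎

## D. Covering Theorem

Both parts of Theorem 2 use the construction in this appendix. Its parameters are independent of those of Algorithm 1.

**Parameters.** For a large integer $R$, set
$$J=\lceil8\ln R\rceil,\qquad B=4R^2J,\qquad N=2RB,\qquad\epsilon=\frac1{16NJ},$$
$$P=\frac1{32\epsilon^2},\qquad T_0=RP,\qquad m=T_0^3,\qquad p=\frac1m,\qquad\kappa=T_0^{-2}.$$
Thus $1/\epsilon=128R^3J^2$ and $T_0=512R^7J^4$. For large $R$,
$$J\ge\ln T_0\ge\ln(1/\epsilon),\qquad 2e^3p\le\kappa,\qquad Pp\le\kappa,\qquad 2\kappa\sqrt{T_0}<\frac1{8T_0}.\tag{5}$$
Given $T$, take the least $R$ with $T_0\ge T$. Then $T_0=O(T)$ and
$$\epsilon=\Theta\big(T^{-3/7}(\log T)^{-2/7}\big).\tag{6}$$

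**Types.** We call the elements of $[m]$ *labels*. Let $\mathcal U$ consist of $0$ and all vectors $z/\|z\|_2$ with $0\ne z\in\{-1,0,1\}^m$. A *type* is a triple $v=(j,z,u)$, where

- $j\in\{0,\dots,N\}$ is its *level*;
- $z\in\{-1,0,1\}^m$ satisfies $\|z\|_1\le2P$;
- $u\in\mathcal U$.

The type *contains* label $i$ if $z_i\ne0$. Let $\mathcal V$ be the finite set of types. Write $v^0=(0,0,0)$ and $v^*=(N,0,0)$. For $x\in\mathbb R^{\mathcal V}$, write $|x|=\sum_vx_v$.

**Noise.** Draw labels $i_1,\dots,i_{T_0}$ and signs $s_1,\dots,s_{T_0}$ uniformly and independently. Define $\xi_t\in\mathbb R^{\mathcal V}$ by
$$\xi_t(v)=s_t\big(4\epsilon z_{i_t}+\alpha(v)u_{i_t}\big),\qquad\alpha(v)=2-\frac jN-\frac{\|z\|_1}{8T_0}\in[0,2].$$
These vectors are i.i.d. and symmetric. Since $4\epsilon\sqrt{2P}=1$, we have $\|4\epsilon z+\alpha(v)u\|_2\le3$. Therefore $\|\xi_t\|_\infty\le3$, and any $k$ independent draws satisfy
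$$\mathbb E\Big\|\sum_{t\le k}\xi_t\Big\|_\infty\le3\,\mathbb E\Big\|\sum_{t\le k}s_te_{i_t}\Big\|_2\le3\sqrt k.\tag{7}$$
The $T_0$ labels are distinct with probability at least $1-1/T_0$.

**Covering function.** A *test* is a pair $(\ell,H)$ with $\ell\in\{0,\dots,N-1\}$ and $H\subseteq[m]$. It *covers* a type if the type has level at most $\ell$ or contains a label in $H$. Let $a=a_{\ell,H}\in\{0,1\}^{\mathcal V}$ be the indicator of the covered types. No test covers $v^*$.

Let $\pi$ be the distribution on tests proportional to $p^{\ell+|H|}$. Its normalizing constant is at most $2(1+p)^m\le e^2$, so
$$\pi(\ell,H)\ge e^{-2}p^{\ell+|H|},\qquad\pi(\ell\ge k)\le2p^k.\tag{8}$$
Define
$$Z(x)=\mathbb E_\pi\,e^{\langle a,x\rangle/\epsilon},\qquad F(x)=\epsilon\ln Z(x),\qquad\pi_x=\pi\cdot e^{\langle a,x\rangle/\epsilon}/Z(x).$$
The function $F$ is convex and does not depend on $x_{v^*}$. It satisfies $0\le F(x)\le|x|$ for $x\ge0$, and
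$$\nabla F(x)=\mathbb E_{\pi_x}a,\qquad\epsilon\nabla^2F(x)=\operatorname{Cov}_{\pi_x}(a).\tag{9}$$

**Histories.** A *history* consists of at most $T_0$ samples, interleaved with any number of selections of types. A point is *available* if it lies in the convex hull of $0$ and the vectors $e_v$ of the types selected so far.

The $t$-th sample is a vector
$$\tilde g_t=\theta_t\,\epsilon\nabla F(x_t)+\beta_t\mathbf 1+\xi_t,$$
where $x_t$ is available, $\theta_t\in[0,1]$ and $\beta_t\in\mathbb R$. Each selected type $v$ either equals $v^0$ or satisfies
$$\sum_tc_t\tilde g_t(v)\le\min_{v'\in\mathcal V}\sum_tc_t\tilde g_t(v')+\kappa\|c\|_1\tag{10}$$
for some nonzero vector $c$ supported on the earlier samples.

**Theorem 4.** *Suppose the labels $i_1,\dots,i_{T_0}$ are distinct. Then in every history, $v^*$ is never selected, and every available point satisfies $F(x)\ge|x|-1/2$.*

*Proof.* We first rewrite (10). Define $\bar c\in\mathbb R^m$ by $\bar c_{i_t}=s_tc_t$, with all other entries zero. Rescale $c$ so that $\max_{u\in\mathcal U}\langle\bar c,u\rangle=1$. Then, for every set $A$ of samples,
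$$\|c_A\|_1\le\sqrt{|A|},\qquad\text{and in particular }\ \|c\|_1\le\sqrt{T_0}.\tag{11}$$

Suppose $v=(j,z,u)$ satisfies (10). Compare it with a type $v'=(j',z',u')$, where $u'$ is chosen so that $\langle\bar c,u'\rangle=-1$. Since $\langle\bar c,u\rangle\ge-1$ and $\alpha(v)\ge0$, equations (9) and (10) give
$$\frac{j-j'}N+\frac{\|z\|_1-\|z'\|_1}{8T_0}+4\epsilon\langle\bar c,z-z'\rangle\le\epsilon\sum_t|c_t|\Delta_t+\kappa\sqrt{T_0},\tag{12}$$
where $\Delta_t=\pi_{x_t}\big(a(v)\ne a(v')\big)$.

*Step 1: a selected type contains only labels of earlier samples.*

Suppose no type in the support of $x$ contains label $i$. Then adding $i$ to $H$ does not change $\langle a,x\rangle$, and so
$$\pi_x(i\in H)=\frac p{1+p}\le p.\tag{13}$$
Consider the first selection that contains a label $i$ not yet drawn. Apply (12) with $j'=j$, and with $z'$ obtained from $z$ by setting $z_i=0$. We have $\bar c_i=0$, and (13) gives $\Delta_t\le p\le\kappa$ for every earlier sample. Hence $1/(8T_0)\le2\kappa\sqrt{T_0}$, which contradicts (5).

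*Step 2: the induction hypothesis.*

Divide the samples into $R$ consecutive *periods* of length $P$. We prove the following for $r=1,\dots,R$. Every point $x$ that is available while at most $rP$ samples have been drawn satisfies
$$Z(x)\ge e^{-3}p^{2rB-1}e^{|x|/\epsilon}.\tag{14}$$
Since $\langle a,x\rangle\le|x|$ for every test, (14), (8) and (5) imply
$$\pi_x(\ell\ge2rB)\le2e^3p\le\kappa.\tag{15}$$

Fix $r$, and assume the statement for $r-1$. Call the samples of period $r$ *recent* and those of earlier periods *old*. For $r=1$ there are no old samples and nothing is assumed.

*Step 3: a high type contains many labels.*

Let $v=(j,z,u)$ be selected while at most $rP$ samples have been drawn, and suppose $j>(2r-1)B$. We claim that
$$v\text{ contains more than }P\text{ labels, or at least }P/(2R^2)\text{ recent labels.}\tag{16}$$

Let $c$ be the rescaled vector from its selection, and put $S=\sum_{t\text{ recent}}|c_t|$. Apply (12) with $j'=2(r-1)B$ and $z'=z$. A test can distinguish $v$ from $v'$ only if $\ell\ge2(r-1)B$. By (15) for $r-1$, we have $\Delta_t\le\kappa$ for old $t$. For recent $t$ we use $\Delta_t\le1$. Thus
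$$\frac1{2R}=\frac BN\le\epsilon S+2\kappa\sqrt{T_0}\le\epsilon S+\frac1{8R},\qquad\text{so}\qquad\epsilon S\ge\frac1{4R}.\tag{17}$$

Now suppose $\|z\|_1\le P$. Let $A$ be the set of recent samples whose labels $v$ contains. Form $z'$ from $z$ by setting $z'_{i_t}=-\operatorname{sign}(\bar c_{i_t})$ for each recent $t\notin A$. This adds at most $P$ labels, so $\|z'\|_1\le2P$ and $z'$ is admissible. Keep $j'=j$.

A test can distinguish $v$ from $v'$ only if $H$ contains a recent label. By Step 1 and (13), $\Delta_t\le Pp\le\kappa$ for old $t$. So (12) and (17) give
$$4\epsilon\big(S-\|c_A\|_1\big)\le\epsilon S+2\kappa\sqrt{T_0}+\frac P{8T_0}\le\epsilon S+\frac1{4R}\le2\epsilon S .$$
Hence $\|c_A\|_1\ge S/2\ge1/(8R\epsilon)$. By (11),
$$|A|\ge\frac1{64R^2\epsilon^2}=\frac P{2R^2},$$
which proves (16).

*Step 4: a cheap test covers almost everything.*

Let $x$ be available while at most $rP$ samples have been drawn. Form a random set $H$ by drawing, uniformly and with replacement,

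- $2R^2J$ labels from the $P$ labels of period $r$, and
- $RJ$ labels from all $RP$ labels $i_1,\dots,i_{T_0}$.

By Step 1 and (16), the test $((2r-1)B,H)$ fails to cover any given type in the support of $x$ with probability at most $e^{-J}\le\epsilon$. Some outcome of $H$ therefore has $\langle a,x\rangle\ge|x|-\epsilon$.

Moreover $|H|\le3R^2J\le B-1$. By (8), this test has $\pi$-probability at least $e^{-2}p^{2rB-1}$. Its contribution to $Z(x)$ gives (14), which completes the induction.

Finally, take $r=R$. The type $v^*$ has level $2RB$ and contains no label, so (16) shows that it is never selected. Since $\ln(1/p)\le3J$, inequality (14) gives
$$F(x)\ge|x|-\epsilon(3+3JN)\ge|x|-\tfrac12 .\qquad∎$$

## E. Proof of Theorem 2: Convex Case

We embed the construction so that directions outside the span of the gradients are useless. We may assume that $Q\ge1$ and that the algorithm makes exactly $Q$ linear optimizations.

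**The instance.** Let $n=(|\mathcal V|+1)(Q+1)$. Name an orthonormal basis of $\mathbb R^n$ by $e_{v,k}$ and $w_k$, for $v\in\mathcal V$ and $k\in[Q+1]$. Each type thus has $Q+1$ copies. Set
$$\delta=\frac1{10Q(2n)^Q\sqrt n},\qquad\rho=\frac{1+8/\kappa}{\delta}.$$
Let $\mathcal K_0$ be the convex hull of the points $e_{v,k}$ and $\pm\rho w_k$. We call these points *atoms*. There are at most $2n$ of them.

For $y\in\mathbb R^n$, define $\bar y\in\mathbb R^{\mathcal V}$ by $\bar y_v=\sum_k\langle y,e_{v,k}\rangle$, and put
$$f_0(y)=\epsilon\big(F(\bar y)+1-|\bar y|\big).$$
The noise of the $t$-th call has coordinate $\xi_t(v)$ on each $e_{v,k}$, and $0$ on each $w_k$.

On $\mathcal K_0$ we have $\bar y\ge0$ and $|\bar y|\le1$. Hence $f_0\ge0=f_0(e_{v^*,1})$, and the initial point $0$ has gap $\epsilon$. For $d\in\gamma(\mathcal K_0-\mathcal K_0)$ we have $|\langle a,\bar d\rangle|\le\gamma$, so (9) gives $C\le1$. By (7), $W\le6$.

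Rotate the set, the function and the noise by an independent Haar-distributed orthogonal matrix $O$. This does not change $C$ or $W$. The linear oracle returns a minimizing rotated atom. It breaks ties in a fixed order, in which the atoms $\pm\rho w_k$ come first.

**Directions outside the known span.** Each answer from either oracle has the form $Ob$. At a given linear optimization, let $E$ be the span of the earlier vectors $b$. Decompose its direction $d$ as
$$O^\top d=d^\parallel+d^\perp,\qquad d^\parallel\in E,\quad d^\perp\perp E .$$
We claim that, with probability at least $9/10$, every linear optimization has some $w\in\{w_1,\dots,w_{Q+1}\}$ with
$$w\perp E\qquad\text{and}\qquad|\langle d^\perp,w\rangle|\ge\delta\|d^\perp\|_2 .\tag{18}$$

To see this, fix the algorithm's random seed, the labels and the signs. For a sequence $\omega$ of $Q$ atoms, consider the *forced run* in which the $k$-th linear optimization is answered by $O\omega_k$, whatever its direction. Choose $w$ so that neither $\rho w$ nor $-\rho w$ occurs in $\omega$. Then $w\perp E$ throughout this run.

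In the forced run, each query point is a known convex combination of $0$ and the points $O\omega_k$. So each new vector $b$ is determined by $\omega$ and the earlier answers.

Conditioning a Haar isometry on its value at one vector leaves a Haar isometry between the orthogonal complements. By induction, given the answers so far, $O$ is a uniformly random isometry from $E^\perp$ onto $(OE)^\perp$. Hence $d^\perp$ is zero or is uniform on a sphere in $E^\perp$. One coordinate of a uniform unit vector, in dimension at most $n$, has absolute value below $\delta$ with probability at most $\delta\sqrt n$.

A union bound over the $Q$ calls and the at most $(2n)^Q$ sequences proves (18) for all forced runs at once. The true run equals the forced run for its own sequence of answers, so the claim follows.

**Reduction to a history.** Assume (18). On each copy of a type $v$, the unrotated $t$-th stochastic gradient has the value
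$$\tilde g_t(v)=\epsilon\,\partial_vF(\bar y_t)-\epsilon+\xi_t(v),$$
where $y_t$ is the unrotated query point. This is a sample in the sense of Appendix D, and $|\tilde g_t(v)|\le4$.

Suppose a linear optimization returns the atom $e_{v,k}$ for the first time. Write $d^\parallel$ as a combination of the earlier stochastic gradients, with coefficients $c_t$, plus a combination of earlier atoms. On every copy of a type $v'$ that has not been returned before, the coordinate of $d^\parallel$ equals
$$q(v')=\sum_tc_t\tilde g_t(v').$$
The returned atom is at least as good as both $\rho w$ and $-\rho w$. By (18),
$$q(v)-\|d^\perp\|_2\le-\rho\delta\|d^\perp\|_2 .$$
Since $|q(v)|\le4\|c\|_1$, it follows that
$$\|d^\perp\|_2\le\frac{4\|c\|_1}{\rho\delta-1}=\frac\kappa2\|c\|_1 .$$

If $c=0$, then $d^\perp=0$, and $e_{v,k}$ ties with $\rho w$. The tie-breaking rule excludes this, so $c\ne0$. Every type $v'$ has a copy that has not been returned, and comparison with that copy gives
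$$q(v)\le q(v')+2\|d^\perp\|_2\le q(v')+\kappa\|c\|_1 .$$
This is (10). The first appearances of the atoms $e_{v,k}$ therefore form the selections of a history. The atoms $\pm\rho w_k$ are mapped to $0$ by $y\mapsto\bar y$, so $\bar y$ is available for every point $Oy$ that the algorithm produces.

With probability at least $9/10-1/T_0\ge1/2$, condition (18) holds and the labels are distinct. Theorem 4 then gives $f_0(y)\ge\epsilon/2$ at every such point. By averaging, the same probability bound holds for some fixed $O$.

Dividing the function and the noise by $6$ makes $C,W,M\le1$, and (6) gives part (a). Each round has nonnegative regret, so the expected regret is at least $T\epsilon_T/2$. ∎

## F. Proof of Theorem 2: DR-Submodular Case

Let $\mathcal K$ be the probability simplex in $\mathbb R^{\mathcal V}$. The oracle returns a maximizing vertex, and it returns $e_{v^0}$ for the zero direction. The noise of the $t$-th call is $-\xi_t$, so $W\le6$ by (7). On $[0,1]^{\mathcal V}$ define
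$$\theta(x)=\exp\Big(-\sum_{v\ne v^*}x_v+\epsilon F(x)\Big),\qquad f(x)=1-(1-x_{v^*})\,\theta(x).$$
Since $0\le F(x)\le\sum_{v\ne v^*}x_v$, we have $0<\theta\le1$. Thus $0\le f\le1$, and $f(x^*)=f(e_{v^*})=1$.

We check monotonicity and DR-submodularity. For $v,v'\ne v^*$,
$$\partial_vf=(1-x_{v^*})\,\theta\,(1-\epsilon\partial_vF)\ge0,\qquad\partial_{v^*}f=\theta\ge0,$$
$$\partial_v\partial_{v'}f=-(1-x_{v^*})\,\theta\,\big[(1-\epsilon\partial_vF)(1-\epsilon\partial_{v'}F)+\epsilon\,\partial_v\partial_{v'}F\big],$$
$$\partial_v\partial_{v^*}f=-\theta\,(1-\epsilon\partial_vF),\qquad\partial_{v^*}^2f=0 .$$
By (9), $\partial_vF\in[0,1]$ and $|\epsilon\,\partial_v\partial_{v'}F|\le1/4\le(1-\epsilon)^2$. Every Hessian entry therefore lies in $[-5/4,0]$. So $f$ is monotone and DR-submodular. Since $\mathcal X$ has $\ell_1$-diameter $2$, we also get $C\le5$.

At any point with $x_{v^*}=0$, the negated stochastic gradient is
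$$\theta(x)\,\epsilon\nabla F(x)-\theta(x)\mathbf 1+\xi_t,$$
which is a sample in the sense of Appendix D. For a span algorithm, every nonzero direction has $c\ne0$, and its answer satisfies (10). The run is therefore a history up to and including the first time the oracle returns $e_{v^*}$.

Suppose the labels are distinct, which has probability at least $1-1/T$. By Theorem 4, $e_{v^*}$ is never returned. Every point $x$ that the algorithm produces then satisfies $x_{v^*}=0$ and
$$\ln\theta(x)\ge-|x|+\epsilon\big(|x|-\tfrac12\big)\ge-1+\frac\epsilon2 .$$
Consequently,
$$f(x)\le1-e^{-1+\epsilon/2}\le(1-1/e)f(x^*)-\frac\epsilon{2e}.$$
Dividing the function and the noise by $6$, and using (6), proves part (b).

On the remaining event, which has probability at most $1/T$, the $(1-1/e)$-regret is at least $-T$. Its expectation is therefore at least $(T-1)\epsilon_T-1=\Omega\big(T^{4/7}/(\log T)^{2/7}\big)$. ∎
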